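# On the Lower Bound for Differentially Private Frequent Itemsets Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frequent itemsets mining algorithm cannot be both very private and very accurate. Zeng, Naughton and Cai proved that $\epsilon$-differential privacy and $(\delta,\eta)$-usefulness at threshold $\lambda$ over $n$ items force $\epsilon\ge \ln[(2^n-1)(1-\eta)/\eta]/(2\delta\lambda+2)$. We prove this bound, with its exact constants, by one chain of three inequalities that follow directly from the definitions. The proof inserts copies of a random transaction and tracks the probability that the algorithm recovers it. This is an averaged form of the known packing argument. We also show that none of its three remaining ingredients can be dropped.

## 1. INTRODUCTION

The frequent itemsets of a database summarize the transactions of many people, and releasing them may expose some of those people. Differential privacy [6] limits that exposure at a cost in accuracy. The main theorem of Zeng, Naughton and Cai [13, Theorem 3] measures this cost: for a fixed accuracy requirement, the privacy parameter must grow linearly with the number of items.

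Their proof fixes a database and shows by contradiction that every output has positive probability on it. It then selects an unlikely output by the pigeonhole principle, builds a second database from that output, and compares the two databases.

Our proof needs neither the positivity claim nor the selection, and its databases do not depend on the algorithm. We ask how likely the algorithm is to name a random transaction $T$. When the database holds enough copies of $T$, accuracy makes success likely. When it holds none, success requires both an error and a lucky guess. Privacy limits the effect of each copy, and the bound follows.

The gain is modest. The proof has fewer steps than the one in [13], and it omits the pigeonhole step used for the analogous bound in [8]. However, it is not a new technique. An expert who adapts the summation argument of Hardt and Talwar [7] would obtain a proof of about the same length, and we do not claim to be strictly simpler than that adaptation. We prove instead that there are limits to further simplification: an argument that establishes the theorem must use exponentially many databases, databases that mix different transactions, and long chains of neighbors.

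Section 2 gives the definitions. Section 3 proves the theorem and two extensions. Section 4 states the limits on simplification, with proofs in the appendix. Section 5 discusses related work, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Frequent Itemsets Mining

We use the standard model [1], with an alphabet $\mathcal I=\{1,\dots,n\}$, $n\ge1$, and a real threshold $\lambda>0$.

**DEFINITION 1.** *(Database and support): A database is a finite sequence of subsets of $\mathcal I$, called transactions. The support of an itemset $X\subseteq\mathcal I$ counts the transactions that contain $X$. We call $X$ frequent when this count is above $\lambda$.*

A *frequent itemsets mining algorithm* maps a database to a random collection of itemsets. It *reports the item $i$* if that collection contains $\{i\}$. A *frequent 1-itemsets mining algorithm* deals with singletons only.

### 2.2 Differential Privacy

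Two databases are *neighbors* if one is obtained from the other by inserting a transaction. Section 3.2 also covers the convention in which the length is fixed and a transaction is replaced.

**DEFINITION 2.** *($\epsilon$-differential privacy [6]): Let $\epsilon\ge0$. An algorithm $f$ is $\epsilon$-differentially private if, for all neighbors $\tau,\tau'$ and every set $E$ of outputs,*
$$\Pr(f(\tau)\in E)\le e^{\epsilon}\Pr(f(\tau')\in E).$$

## 3. THE TRADE-OFF BETWEEN PRIVACY AND UTILITY

### 3.1 The Utility Model

We measure utility as in [13]. Fix $\delta,\eta\in(0,1)$ and write $\eta'=(1-\eta)/\eta$.

**DEFINITION 3.** *($(\delta,\eta)$-usefulness): An output is $\delta$-approximate if it contains all itemsets with support above $(1+\delta)\lambda$ and none with support below $(1-\delta)\lambda$. An algorithm is useful on a database if its output there is $\delta$-approximate with probability at least $1-\eta$. It is $(\delta,\eta)$-useful if it is useful on every database.*

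For frequent 1-itemsets mining, these conditions apply only to singletons.

### 3.2 The Lower Bound

We begin with 1-itemsets, where the utility requirement is weaker.

**LEMMA 1.** *Every $\epsilon$-differentially private, $(\delta,\eta)$-useful frequent 1-itemsets mining algorithm $f$ satisfies*
$$\epsilon\ge\frac{\ln[(2^n-1)\eta']}{2\delta\lambda+2}.$$

**PROOF.** Let $a\ge0$ be the largest integer strictly below $(1-\delta)\lambda$, and let $a+k$ be the smallest integer strictly above $(1+\delta)\lambda$. Then $k\le2\delta\lambda+2$.

Draw a nonempty set $T\subseteq\mathcal I$ uniformly at random. Run $f$ on $a$ copies of $\mathcal I$ followed by $j$ copies of $T$, and let $p_j$ be the probability that the set of reported items is exactly $T$. Then
$$1-\eta\;\le\;p_k\;\le\;e^{k\epsilon}p_0\;\le\;e^{k\epsilon}\,\frac{\eta}{2^n-1}.\tag{1}$$
The three inequalities hold for the following reasons.

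1. At $j=k$, the items in $T$ have support $a+k$ and the others have support $a$, so a $\delta$-approximate output reports exactly $T$.
2. For each fixed $T$, inserting one copy multiplies the probability by at most $e^\epsilon$.
3. At $j=0$, all items have support $a$, so the reported set is nonempty with probability at most $\eta$. It is independent of $T$, so when nonempty it equals $T$ with probability $1/(2^n-1)$.

Taking logarithms in (1) gives $\ln[(2^n-1)\eta']\le k\epsilon\le(2\delta\lambda+2)\epsilon$. □

The proof examines only the singletons in the output, so it applies word for word when larger itemsets are output as well. This proves the main theorem.

**THEOREM 1** (Zeng, Naughton and Cai [13, Theorem 3])**.** *Every $\epsilon$-differentially private, $(\delta,\eta)$-useful frequent itemsets mining algorithm satisfies*
$$\epsilon\ge\frac{\ln[(2^n-1)\eta']}{2\delta\lambda+2}.$$

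If all databases have a fixed length $m>(1+\delta)\lambda$, then $m\ge a+k$. We fill the unused positions with empty transactions and let each copy of $T$ replace one of them. The proof is otherwise unchanged. The condition on $m$ is necessary, since without it the empty output is always $\delta$-approximate.

Our choice of $k$ also handles non-integer thresholds. The proof in [13] inserts $2\lfloor\delta\lambda\rfloor+2$ copies, which suffices for integer $\lambda$. For $\lambda=2.5$ and $\delta=0.3$, however, it raises the support only to $3<(1+\delta)\lambda$.

### 3.3 Two Extensions

The $\Omega(\log n)$ bound for short transactions [13, Theorem 6] has a separate proof in that paper. It also follows from the argument above, because the number $N_\ell$ below is at least $n$.

**THEOREM 2.** *Suppose transactions have at most $\ell$ items, where $1\le\ell\le n$, and let $N_\ell=\sum_{i=1}^{\ell}\binom ni$. Every $\epsilon$-differentially private, $(\delta,\eta)$-useful frequent 1-itemsets mining algorithm for such databases satisfies $\epsilon\ge\ln(N_\ell\eta')/(2\delta\lambda+2)$.*

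**PROOF.** In the proof of Lemma 1, replace each copy of $\mathcal I$ by the $n$ singleton transactions. Draw $T$ uniformly from the $N_\ell$ nonempty sets of at most $\ell$ items. Then (1) holds with $N_\ell$ in place of $2^n-1$. □

Applying privacy to the complementary event as well gives a better bound when $\eta$ is small.

**THEOREM 3.** *If $\eta<1/2$, the algorithms in Lemma 1 and Theorem 1 also satisfy*
$$\epsilon\ge\frac{\ln[(2^n-1)/(4\eta^2)]}{2\delta\lambda+3}.$$

**PROOF.** Since $p_0<1/2<p_k$, some $j\in\{1,\dots,k\}$ has $p_{j-1}<1/2\le p_j$. Privacy gives
$$\frac12\le p_j\le \frac{e^{j\epsilon}\eta}{2^n-1},\qquad \frac12<1-p_{j-1}\le e^{(k-j+1)\epsilon}(1-p_k)\le e^{(k-j+1)\epsilon}\eta.$$
Multiply the two bounds and use $k+1\le2\delta\lambda+3$. □

## 4. LIMITS ON FURTHER SIMPLIFICATION

The proof of Lemma 1 has three ingredients: a transaction with exponentially many possible values, a background of copies of $\mathcal I$, and a chain of $k$ insertions. For each one, we give an algorithm that violates the bound while meeting all the hypotheses available to an argument without that ingredient. Section 3 does not depend on these results.

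### 4.1 The Number of Databases

One might hope to invoke usefulness on only a few well-chosen databases.

**THEOREM 4.** *For any $M\ge1$ databases, some algorithm is useful on all of them and is $\epsilon$-differentially private with $\epsilon=2\ln(M/\eta)/(\delta\lambda)$.*

Hence privacy and usefulness on $M$ given databases can imply the bound of Theorem 1 only if
$$M\ge\eta\,[(2^n-1)\eta']^{\delta\lambda/(4\delta\lambda+4)}.$$
For fixed $\delta,\eta,\lambda$, this is exponential in $n$. If a proof chooses a database after inspecting the algorithm, as in [13], then $M$ counts all of its possible choices.

### 4.2 The Background Transactions

Without the copies of $\mathcal I$, every database in our proof would be *homogeneous*, meaning that all its transactions are equal.

**THEOREM 5.** *Some algorithm is useful on every homogeneous database and is $(\epsilon_1+\epsilon_2)$-differentially private, where*
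$$\epsilon_1=\frac{2\ln(2^{n+1}/\eta)}{(1-\delta)\lambda},\qquad \epsilon_2=\frac{\ln(2/\eta)}{\delta\lambda}.$$

If $(1-5\delta)\lambda>4$, then $2/((1-\delta)\lambda)<1/(2\delta\lambda+2)$. In that case $\epsilon_1+\epsilon_2$ is below the bound of Theorem 1 for large $n$. Homogeneous databases therefore cannot give the theorem at full strength.

### 4.3 The Chain of Neighbors

Finally, one might hope to invoke privacy only along short chains.

**THEOREM 6.** *Let $G$ be a finite graph whose vertices are databases and whose edges join neighbors. Suppose each component has diameter at most $\delta\lambda$. Then some deterministic algorithm is $\delta$-approximate on every database and has equal outputs at the two ends of every edge of $G$.*

Thus usefulness and the privacy inequalities on such a graph imply no positive lower bound on $\epsilon$.

## 5. RELATED WORK

Lemma 1, Theorem 1 and the form of our databases are due to Zeng, Naughton and Cai [13]. Their proof and ours are both packing arguments, a method developed by Hardt and Talwar [7] and by Beimel et al. [4], among others. Vadhan [12, Theorem 5.13] gives a textbook statement. The middle inequality of (1) is the standard group privacy property, and expanding our average over $T$ recovers the usual sum over disjoint events.

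The sharper dependence on the failure probability is also known in other settings. Balcer and Vadhan [2, Section 7] obtain an inequality of the same form for histograms. Hillebrand et al. [8, Lemma 3.5] obtain one for voting by selecting an unlikely output. Takahashi and Hiraoka [11, Appendix B.5] combine databases of the same form with a Gilbert code to prove a lower bound for private certification.

The use of a random record is not ours either. Steinke and Ullman [10, Appendix A] use copies of a uniformly random row, with the inequalities of Markov and Hoeffding, to obtain an asymptotic bound for marginals. Balle, Cherubin and Hayes [3] use differential privacy to bound the chance of reconstructing a random record. Our proof applies this viewpoint to the databases of [13], where recovery is exact and no code or tail bound is needed.

Theorems 4 and 5 use the exponential mechanism of McSherry and Talwar [9]. Theorem 4 follows Blum, Ligett and Roth [5] in using it to select a substitute database.

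## 6. CONCLUSION

The privacy lower bound for frequent itemsets mining follows from three inequalities about a single event, the recovery of a random transaction. The same event gives the bound for short transactions and a better dependence on small failure probabilities. The proof remains a packing argument, and Section 4 shows that any replacement must retain its main ingredients. We have not determined the exact optimal privacy parameter as a function of $n$, $\delta$, $\eta$ and $\lambda$.

## APPENDIX

## A. PROOFS

The first two proofs use the calculation behind the exponential mechanism [9]. Suppose an algorithm samples from a fixed finite set in proportion to positive weights, and each weight changes by a factor of at most $e^{\epsilon/2}$ between neighbors. The total weight then changes by at most the same factor. Each probability therefore changes by a factor of at most $e^\epsilon$, so the choice is $\epsilon$-differentially private.

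Let $d(\tau,\sigma)$ be the largest absolute difference between the supports of an itemset in $\tau$ and in $\sigma$. It changes by at most one when $\tau$ is replaced by a neighbor. If $d(\tau,\sigma)\le\delta\lambda$, then the frequent itemsets of $\sigma$ form a $\delta$-approximate output for $\tau$.

### A.1 Proof of Theorem 4

Let the databases be $\sigma_1,\dots,\sigma_M$. On input $\tau$, choose $i$ with weight $e^{-\epsilon d(\tau,\sigma_i)/2}$ and output the frequent itemsets of $\sigma_i$. This is $\epsilon$-differentially private.

If $\tau$ is on the list, the total weight is at least one. The probability of choosing an index with $d(\tau,\sigma_i)>\delta\lambda$ is then at most $Me^{-\epsilon\delta\lambda/2}=\eta$. Every other choice gives a $\delta$-approximate output. □

### A.2 Proof of Theorem 5

Let $c_S$ be the number of transactions equal to $S$. First choose $S\subseteq\mathcal I$ with weight $e^{\epsilon_1c_S/2}$. Then output either all subsets of $S$ or nothing, with respective weights $e^{\epsilon_2(c_S-\lambda)/2}$ and $e^{-\epsilon_2(c_S-\lambda)/2}$. The probability of each pair of choices changes by a factor of at most $e^{\epsilon_1+\epsilon_2}$ between neighbors, which proves privacy.

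Suppose the input consists of $j$ copies of $T$. If $j<(1-\delta)\lambda$, the empty output is $\delta$-approximate. Whichever $S$ is chosen, the other output has probability at most $e^{-\epsilon_2\delta\lambda}=\eta/2$.

If $j\ge(1-\delta)\lambda$, then $\Pr(S\ne T)\le2^ne^{-\epsilon_1j/2}\le\eta/2$. Given $S=T$, the collection of all subsets of $T$ is $\delta$-approximate. So is the empty output, unless $j>(1+\delta)\lambda$, in which case it has probability at most $e^{-\epsilon_2\delta\lambda}=\eta/2$. The total failure probability is at most $\eta$. □

### A.3 Proof of Theorem 6

Fix a representative in each component of $G$, and let every database outside $G$ represent itself. On input $\tau$, output the frequent itemsets of its representative $\sigma$. The diameter bound gives $d(\tau,\sigma)\le\delta\lambda$, so this output is $\delta$-approximate. The two ends of an edge have the same representative and hence the same output. □
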